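# Computational Limits of Learning Low-Rank Distributions in Kullback–Leibler Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributions on pairs of symbols are often modeled by $k\times k$ matrices of small rank $r$. From $n$ samples, such a distribution can be learned with Kullback–Leibler risk of order $kr/n$, up to a logarithm, but the estimators known to achieve this for every rank require exhaustive search or global nonconvex optimization. We show that this rate is out of reach for low-degree polynomials. For an absolute constant $c>0$, all ranks above a polylogarithmic level, and all sample sizes above a fixed polynomial, every estimator of degree at most $r^{1/100}$ has risk at least $(1-o(1))\,k\min\{k,r^{1+c}\}/n$ in the quadratic form of the divergence. The bound holds even for mixtures of $r$ product distributions. For $r\geq k^{1/(1+c)}$ it is sharp, including the constant, so no such estimator improves on the raw frequencies. The proof constructs a random low-rank matrix in which almost all entries have exactly the joint moments of independent Gaussians, up to polynomial order. We also give a polynomial-time estimator with risk $(kr/n)^{2/3}$, up to logarithms, for every rank. This improves the exponent $1/2$ implied by earlier work.

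## 1 Introduction

Estimating a joint distribution from a table of counts is a basic task in language modeling, topic modeling, and the analysis of contingency tables. An unrestricted $k\times k$ table has about $k^2$ parameters. A standard way to reduce this number is to assume that the table has rank at most $r$, as it does when the two symbols are independent given a hidden variable with $r$ values (Hofmann, 1999). How much a learner gains from this assumption may depend on the loss and on the computation available.

Two common losses are total variation and Kullback–Leibler (KL) divergence. For total variation, spectral methods are nearly optimal. Following Huang et al. (2018), Jain and Orlitsky (2020) gave a polynomial-time estimator with error $\sqrt{kr/n}$ up to a logarithm, together with a matching lower bound; see also Chhor et al. (2024).

The picture is less complete for KL divergence, which is the excess logarithmic loss. Falahatgar et al. (2016) studied conditional distributions of small nonnegative rank. They showed that the global minimizer of a penalized likelihood attains the rate $kr/n$ up to a small factor, but their algorithm is only guaranteed to reach stationary points. Zhu et al. (2022) obtained KL guarantees for a convex estimator of low-rank Markov chains, with constants that depend on upper and lower bounds for the nonzero transition probabilities. Without such bounds, the best polynomial-time guarantee we know of for general rank is $\min\{k^2/n,\sqrt{kr/n}\}$, up to logarithms. It comes from smoothing either the empirical frequencies or a total variation estimate.

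This leaves open whether the rate $kr/n$ can be attained efficiently for all ranks. We answer the question negatively within the low-degree polynomial framework of Schramm and Wein (2022).

To see why the two losses differ, consider a table whose cells are either heavy or light. A perturbation of a given absolute size can be visible and costly in a light cell while disappearing in the sampling noise of a heavy one. The learner then effectively sees the perturbation only on the light cells. Normalizing by row and column totals does not remove this effect, because the pattern of heavy cells need not have product form. We show that a vanishing fraction of heavy cells can conceal low rank entirely: on the remaining cells, a matrix of rank $k^{1-c}$ can have the same low-order moments as a matrix of independent Gaussians.

Our main theorem turns this construction into a lower bound that exceeds $kr/n$ by a power of $r$. Its exponent is very small, and it applies when $n$ is at least a large polynomial in $k$. We complement it with a polynomial-time estimator whose rate is $(kr/n)^{2/3}$ at all sample sizes. We do not determine the best exponent attainable in polynomial time.

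Nonnegative matrix factorization and weighted low-rank approximation are NP-hard (Vavasis, 2009; Gillis and Glineur, 2011). Those results concern worst-case inputs and outputs of prescribed rank, so they do not constrain a statistical estimator with unrestricted output. De and Kunisky (2025) prove low-degree bounds for spiked matrices with inhomogeneous noise. In our problem the noise profile is the unknown distribution itself and must obey the same rank constraint.

Two other lines of work underlie our construction. Alman and Williams (2017) showed that the Walsh–Hadamard matrix is the sum of a low-rank matrix and a sparse matrix. We use the proof by Alman (2021), and the observation of Dvir and Liu (2020) that this property passes to products. Separately, products of Hadamard and random diagonal matrices serve as substitutes for random rotations (Ailon and Chazelle, 2009). Nakata et al. (2017) showed that complex versions approximate the moments of Haar measure, with a number of factors that grows with the order of the moments. We need exact moments of polynomial order from a fixed number of factors.

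The paper makes three contributions. First, we prove a polynomial gap between the minimax risk and the low-degree risk, and find the latter exactly at large rank. Second, we construct low-rank matrices with Gaussian moments outside a fixed sparse set of entries. Third, we improve the polynomial-time exponent from $1/2$ to $2/3$.

Section 2 defines the model and records the statistical benchmark. Section 3 states the lower bound, and Section 4 derives its consequences for the minimax risk. Section 5 presents the polynomial-time estimator, and Section 6 discusses limitations. The main proofs are in the appendices.

## 2 Low-Rank Probability Matrices

A *probability matrix* has nonnegative entries that sum to one.

**Definition 1 (Low-rank probability matrices).** Let $\mathcal P_{k,r}$ be the set of $k\times k$ probability matrices of rank at most $r$. Let $\mathcal P^+_{k,r}\subseteq\mathcal P_{k,r}$ consist of those with nonnegative rank at most $r$, meaning that they are sums of at most $r$ nonnegative rank-one matrices.

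**Example 1 (Latent class model).** Suppose that two symbols are independent given a hidden variable with $r$ values. Their joint law belongs to $\mathcal P^+_{k,r}$, and every member of $\mathcal P^+_{k,r}$ arises in this way.

**Model 1.** For an unknown $P\in\mathcal P_{k,r}$, we observe independent counts $N_{ij}\sim\operatorname{Poisson}(nP_{ij})$. Equivalently, we observe a $\operatorname{Poisson}(n)$ number of independent draws from $P$.

We assume throughout that $n\geq k\geq2$. The losses of interest are
$$
\mathrm{KL}(P\|Q)=\sum_{i,j}P_{ij}\log\frac{P_{ij}}{Q_{ij}},\qquad
h^2(P,Q)=\sum_{i,j}\Big(\sqrt{P_{ij}}-\sqrt{Q_{ij}}\Big)^2,\qquad
\chi^2(Q\|P)=\sum_{i,j}\frac{(Q_{ij}-P_{ij})^2}{P_{ij}},
$$
with $0/0=0$. Probability matrices satisfy $h^2\leq\mathrm{KL}$. The loss $\chi^2$ is twice the quadratic approximation of KL around $P$, and it is defined for every real matrix $Q$.

The following benchmark is a routine application of the method of Yang and Barron (1999), and its proof is in Appendix B.1. Here and below, $C$ denotes an absolute constant that may change between occurrences.

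**Proposition 1.** There is an estimator satisfying $\mathbb E\,\mathrm{KL}(P\|\hat P)\leq Ckr\log(n)/n$ for all $P\in\mathcal P_{k,r}$.

## 3 Low-Degree Estimators

The estimator in Proposition 1 averages over exponentially many candidates. We now consider a class commonly used as a proxy for efficient estimation.

**Definition 2 (Degree-$D$ estimator).** An estimator $\hat P$ has degree $D$ if each entry is a real polynomial of total degree at most $D$ in the counts.

The coefficients are arbitrary and may be tailored to the family being estimated. The output need not have low rank or be a probability matrix. Degrees slightly above logarithmic in the input size are usually taken to represent polynomial time (Schramm and Wein, 2022). We allow much larger degrees, in the following regime.

**Condition 1.** The parameters satisfy

(a) $r\to\infty$ and $(\log k)^2\leq r\leq k$;

(b) $n\geq k^3r^{13}$.

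**Remark 1.** Condition 1(a) lets us encode the pattern of heavy cells within the rank constraint. Condition 1(b) provides enough total mass for those cells to hide the perturbation. We have not optimized any exponent. Every $o(1)$ below tends to zero as $r\to\infty$, uniformly in $k$ and $n$.

**Theorem 1.** Let $c=10^{-8}$ and assume Condition 1. For all sufficiently large $r$, there are a positive probability matrix $P^0$, a finite set $\mathcal H\subset\mathcal P^+_{k,r}$, and a prior on $\mathcal H$ with the following properties. Every $P\in\mathcal H$ satisfies
$$
(1-1/r)P^0_{ij}\leq P_{ij}\leq(1+1/r)P^0_{ij}\qquad\text{for all }i,j.\tag{1}
$$
When $P$ is drawn from the prior, every estimator of degree at most $r^{1/100}$ satisfies
$$
\mathbb E\,\chi^2(\hat P\|P)\geq(1-o(1))\,\frac{k\min\{k,r^{1+c}\}}{n}.
$$

**Interpretation.** By (1), the learner knows every cell probability to within a factor $1+o(1)$ before seeing any data. The difficulty therefore does not come from unseen cells, a poor choice of smoothing, or unknown normalizing weights. Any weighting computed from $P^0$ can be built into the coefficients of the estimator.

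The main ingredient is a statement about matrices that involves no sampling.

**Theorem 2.** Let $m=2^t$ with $t$ sufficiently large. There are jointly distributed random matrices $G$ and $L$, taking finitely many values and with rows and columns indexed by $\{0,1\}^t$, such that:

(a) the entries of $G$ have the same joint moments as independent standard Gaussians, up to total degree $m^{1/80}/2$;

(b) $\operatorname{rank}(L)\leq m^{1-2c}$, and the spectral norm of $L$ is at most $m^2$;

(c) $L_{xy}=G_{xy}$ whenever $x$ and $y$ differ in more than $t/4$ coordinates.

**Proof Sketch.** Let $H$ be the normalized Walsh–Hadamard matrix, and let $S_0,\ldots,S_{30}$ be independent random diagonal sign matrices. We study
$$
O=S_0HS_1H\cdots HS_{30}.\tag{2}
$$
On traceless tensors of order $p$, averaging over the signs on both sides of one factor $H$ contracts by $m^{-p/10}$. The contraction thus improves with $p$ quickly enough to offset the number of moments of order $p$. This allows a small reweighting of the signs to make the moments of $O$ agree exactly with those of Haar measure.

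Two such matrices, with a suitable diagonal matrix between them, form $G$. Since $G$ contains only sixty Hadamard factors, it is the sum of a low-rank matrix $L$ and a matrix supported on nearby pairs of strings.

To prove Theorem 1, we place independent copies of $L$ on the diagonal blocks of one low-rank matrix. We then add a large baseline to every cell not covered by Theorem 2(c). For a polynomial estimator, the proof of the van Trees inequality uses only finitely many moments of the prior. It therefore gives the same bound on the remaining cells as it would for independent Gaussian entries.

## 4 Consequences for the Minimax Risk

We first check that the three losses define the same problem on $\mathcal H$, up to constants and linear-time postprocessing. For a matrix $Q$, let $\operatorname{clip}(Q)$ be its entrywise projection onto the intervals in (1).

**Corollary 1.** In the setting of Theorem 1, let $P\in\mathcal H$. Every probability matrix $Q$ satisfies
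$$
\chi^2(\operatorname{clip}(Q)\|P)\leq5h^2(P,Q)\leq5\,\mathrm{KL}(P\|Q).
$$
Conversely, if $Q$ is any real matrix and $\bar Q$ is $\operatorname{clip}(Q)$ rescaled to sum to one, then $\mathrm{KL}(P\|\bar Q)\leq2\chi^2(Q\|P)$. In particular, the minimax $\chi^2$ risk on $\mathcal H$ among estimators of degree at most $r^{1/100}$ exceeds the unrestricted minimax risk by a factor of at least
$$
\frac{\min\{k/r,\ r^c\}}{C\log n}.
$$

*Proof.* Write $\tilde Q=\operatorname{clip}(Q)$. Clipping moves each entry toward the corresponding entry of $P$, and $\tilde Q_{ij}/P_{ij}=1+o(1)$. The first claim follows from
$$
\frac{(\tilde Q_{ij}-P_{ij})^2}{P_{ij}}=\Big(\sqrt{\tilde Q_{ij}}-\sqrt{P_{ij}}\Big)^2\Big(1+\sqrt{\tilde Q_{ij}/P_{ij}}\Big)^2 .
$$
For the second claim, two applications of $\log u\leq u-1$ give $\mathrm{KL}(P\|\bar Q)\leq\sum_{i,j}(P_{ij}-\tilde Q_{ij})^2/\tilde Q_{ij}$. For the last claim, clip the estimator of Proposition 1 and compare with Theorem 1. $\square$

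At large rank, the lower bound is attained by an estimator that ignores the rank.

**Corollary 2.** Assume Condition 1, $r\geq k^{1/(1+c)}$, and $1\leq D\leq r^{1/100}$. Then
$$
\inf_{\deg\hat P\leq D}\ \sup_{P\in\mathcal P^+_{k,r}}\mathbb E\,\chi^2(\hat P\|P)=(1+o(1))\frac{k^2}{n}.
$$

*Proof.* Theorem 1 gives the lower bound. The estimator $N/n$ has degree one, and each cell contributes at most $1/n$ to its risk. $\square$

For example, take $r=\lceil k^{1/(1+c)}\rceil$ and $n=k^{16}$. The low-degree risk on $\mathcal H$ is then of order $k^{-14}$, which is polynomially larger than $(kr/n)^{1-c/16}$. Thus even the exponent one in the rate $kr/n$ is unattainable.

## 5 A Polynomial-Time Estimator

We next show that an exponent larger than $1/2$ is attainable. The estimator first normalizes the table by its smoothed row and column totals and computes a truncated singular value decomposition. Spectral steps of this kind are used for total variation by Huang et al. (2018) and Jain and Orlitsky (2020). We use the result only to locate a small convex set containing $P$, and then maximize a smoothed likelihood over that set.

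Let $C_0$ be a large absolute constant, and set
$$
\varepsilon=\frac{kr\log n}{n},\qquad\tau=\varepsilon^{2/3},\qquad\sigma=C_0\sqrt{\frac{k\log n}{n}}.
$$

**Algorithm 1: Spectrally Localized Maximum Likelihood**

1. Randomly select three disjoint groups of $n_1=\lfloor n/6\rfloor$ observations. Call their empirical distributions $P^{(1)},P^{(2)},P^{(3)}$.
2. Let $a$ and $b$ be the row and column marginals of $P^{(1)}$, each averaged with the uniform distribution. For a matrix $X$, define $\mathcal L(X)_{ij}=X_{ij}/\sqrt{a_ib_j}$.
3. Let $M$ be the rank-$r$ truncated singular value decomposition of $\mathcal L(P^{(2)})$.
4. Let $\mathcal K$ be the set of probability matrices $Q$ for which $\mathcal L(Q)-M$ has nuclear norm at most $5r\sigma$. Write $Q^\tau=(1-\tau)Q+\tau ab^\top$.
5. Find $\hat Q\in\mathcal K$ that maximizes $\sum_{i,j}P^{(3)}_{ij}\log Q^\tau_{ij}$ to within $1/n$. Return $\hat P=\hat Q^\tau$.

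The algorithm returns the uniform distribution if $\varepsilon$ exceeds a small absolute constant $\varepsilon_0$, if there are too few observations, or if Step 5 finds no feasible point.

**Theorem 3.** Algorithm 1 runs in time polynomial in $n$ and the size of the sample. For every $P\in\mathcal P_{k,r}$,
$$
\mathbb E\,h^2(P,\hat P)\leq C\Big(\frac{kr\log n}{n}\Big)^{2/3},\qquad
\mathbb E\,\mathrm{KL}(P\|\hat P)\leq C\Big(\frac{kr\log n}{n}\Big)^{2/3}\log n .
$$

**Interpretation.** Smoothing contributes a bias of order $\tau$, and the fluctuation of the likelihood over $\mathcal K$ is of order $\varepsilon/\sqrt\tau$. Balancing these terms gives the exponent $2/3$. Up to logarithms, KL risk $\eta$ is reached with $kr/\eta^{3/2}$ samples, compared with the $kr/\eta^2$ obtained through total variation. No condition on the entries, marginals, or singular values of $P$ is needed.

## 6 Discussion

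Low-rank distributions can be learned efficiently at nearly the minimax rate in total variation. We have shown that the corresponding KL rate is not attainable by low-degree polynomials, even for latent class models, while the rate $(kr/n)^{2/3}$ is attainable in polynomial time.

The lower bound has three limitations. First, it is a theorem about polynomial estimators under a quadratic loss, as is usual in this framework. It is evidence against general polynomial-time algorithms, but it is not a reduction from a complexity assumption, and the low-degree heuristic has known exceptions (Holmgren and Wein, 2021). Second, it requires a rank that is at least polylogarithmic and a sample size well above $k^2$. It says nothing about fixed rank or sparse tables. Third, the constant $c$ is small, so the bound is of asymptotic rather than numerical interest.

Closing the interval between the exponents $2/3$ and $1-c/16$ is a natural next question. Any improvement of the rank in Theorem 2 would feed directly into the construction behind Theorem 1.

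## Appendix A Proofs of Theorems 1 and 2

Section A.1 collects notation. Section A.2 shows that a reweighting of (2) has Haar moments, and Section A.3 deduces Theorem 2. Sections A.4 and A.5 construct the prior and prove Theorem 1.

### A.1 Notation and Preliminaries

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. Strings in $\{0,1\}^t$ are identified with subsets of $\{1,\ldots,t\}$. With $m=2^t$, the matrix $H_{xy}=m^{-1/2}(-1)^{|x\cap y|}$ is orthogonal. Set $d=\lfloor m^{1/80}/2\rfloor$.

The orthogonal group $\mathrm O(m)$ acts on $(\mathbb C^m)^{\otimes p}$. A tensor is *traceless* if its contraction over every pair of indices is zero. Contractions commute with the action, so the traceless tensors form an invariant subspace. The *level* $\ell(\rho)$ of an irreducible unitary representation $\rho$ is the least $p$ for which $\rho$ occurs in $(\mathbb C^m)^{\otimes p}$. We use three standard facts, with all integrals taken against Haar probability measure.

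**(F1)** Let $\mathcal F_j$ be the space of functions on $\mathrm O(m)$ given by polynomials of degree at most $j$ in the entries. Monomials are the matrix coefficients of the tensor powers, so $\mathcal F_j$ consists of the functions
$$
F(O)=\sum_{\ell(\rho)\leq j}\operatorname{tr}\big(M_\rho\,\rho(O)\big).
$$
By Schur orthogonality, the matrices $M_\rho$ are unique, and $\int F\,\overline{F'}=\sum_\rho\operatorname{tr}(M_\rho M_\rho'^{\,*})/\dim\rho$.

**(F2)** If $\ell(\rho)=p$, every copy of $\rho$ in $(\mathbb C^m)^{\otimes p}$ consists of traceless tensors. Otherwise a contraction would embed $\rho$ in a lower tensor power. Counting dimensions also gives $\sum_{\ell(\rho)=p}(\dim\rho)^2\leq m^{2p}$.

**(F3)** The Fourier algebra norm $\|F\|_A=\sum_\rho\|M_\rho\|_*$ (Eymard, 1964) satisfies $\sup|F|\leq\|F\|_A$ and $\|FF'\|_A\leq\|F\|_A\|F'\|_A$. For the second inequality, split each $\rho\otimes\rho'$ into orthogonal irreducible blocks. Keeping only the diagonal blocks of $M_\rho\otimes M'_{\rho'}$ does not increase its nuclear norm. The orthogonal projection $\mathrm{Pr}_j$ onto $\mathcal F_j$ deletes terms from the expansion, so it does not increase $\|\cdot\|_A$.

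### A.2 Helper Lemmas

#### A.2.1 Contraction on Traceless Tensors

**Lemma 1.** Let $S$ be a uniformly random diagonal sign matrix, let $p\geq1$, and put $\Pi=\mathbb E\,S^{\otimes p}$. Every traceless tensor $w$ of order $p$ satisfies
$$
\|\Pi H^{\otimes p}\Pi w\|\leq(p!)^2\,m^{-p/8}\,\|w\|.
$$

*Proof.* For odd $p$ we have $\Pi=0$, so assume that $p$ is even. For a partition $\pi$ of $\{1,\ldots,p\}$, let $\Pi_\pi$ be the coordinate projection onto the index tuples that are constant on each block of $\pi$. Different blocks may carry the same index. Let $\kappa_j$ be the $j$th cumulant of a random sign. The moment–cumulant formula gives
$$
\Pi=\sum_\pi\kappa_\pi\Pi_\pi,\qquad\kappa_\pi=\prod_{B\in\pi}\kappa_{|B|},
$$
where only partitions into blocks of even size contribute.

The cumulant generating function is $\log\cosh z$, so $\sum_j|\kappa_j|z^j/j!=-\log\cos z$. By the exponential formula, $\sum_\pi|\kappa_\pi|/p!$ is the coefficient of $z^p$ in $\sec z$. This coefficient is at most $\sec(1)-1<1$, and hence $\sum_\pi|\kappa_\pi|\leq p!$. It therefore suffices to prove
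$$
\|\Pi_\pi H^{\otimes p}\Pi_{\pi'}w\|\leq m^{-p/8}\|w\|\tag{3}
$$
for any two partitions $\pi,\pi'$ into even blocks.

Suppose first that $\pi$ and $\pi'$ share a block of size two. Since $H_{xy}^2=1/m$, the operator in (3) has the tensor factor
$$
\frac1m\Big(\sum_xe_x\otimes e_x\Big)\Big(\sum_ye_y\otimes e_y\Big)^\top
$$
on those two positions. This factor annihilates $w$.

Now suppose that they share no block of size two. Let $A$ be the $|\pi|\times|\pi'|$ matrix over $\mathbb F_2$ with entries $|B\cap B'|\bmod 2$, and let $q$ be its rank. The nonzero part of $\Pi_\pi H^{\otimes p}\Pi_{\pi'}$ is $m^{-p/2}$ times the $t$th Kronecker power of
$$
\big((-1)^{u^\top Av}\big)_{u\in\mathbb F_2^{|\pi|},\,v\in\mathbb F_2^{|\pi'|}}.
$$
After invertible linear changes of $u$ and $v$, this is the Kronecker product of a $\pm1$ Hadamard matrix of order $2^q$ and an all-ones matrix. Its norm is $2^{(|\pi|+|\pi'|-q)/2}$. Writing $s=p-|\pi|-|\pi'|$, we obtain
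$$
\|\Pi_\pi H^{\otimes p}\Pi_{\pi'}\|=m^{-(s+q)/2}.
$$

It remains to show that $s+q\geq p/4$. Form a bipartite multigraph on the blocks of $\pi$ and $\pi'$, with one edge for each element of $\{1,\ldots,p\}$. All degrees are positive and even, and $s=\sum_v(\deg(v)/2-1)$. Delete the vertices of degree at least four. Each satisfies $\deg(v)\leq4(\deg(v)/2-1)$, so at most $4s$ edges are removed.

The remaining graph has maximum degree two. It has no double edge, because a double edge would be a shared block of size two. Its components are therefore paths and even cycles of length at least four. Over $\mathbb F_2$, the biadjacency matrix of a path with $j$ edges has rank $\lceil j/2\rceil$, and that of a cycle with $j$ edges has rank $j/2-1$. Both ranks are at least $j/4$. The corresponding submatrix of $A$ is block diagonal over these components, so $q\geq(p-4s)/4$. This proves (3). $\square$

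#### A.2.2 Exact Haar Moments

Alon and Lovett (2013) pass from approximate to exact uniformity for finite group actions. The next lemma takes a similar step on $\mathrm O(m)$ while preserving the support.

**Lemma 2.** For sufficiently large $m$, there is a probability law $\mu^*$, supported on matrices of the form (2), such that $\mathbb E_{\mu^*}F=\int F$ for every $F\in\mathcal F_d$.

*Proof.* Let $\mu$ be the law of (2) with independent uniform signs, and let $\hat\mu(\rho)=\mathbb E_\mu\,\rho(O)$. Since $\Pi$ is a projection, $\mathbb E_\mu O^{\otimes p}=(\Pi H^{\otimes p}\Pi)^{30}$. Each factor preserves the traceless tensors. If $1\leq p=\ell(\rho)\leq2d$, then $p^2\leq m^{1/40}$, so Lemma 1 and (F2) give
$$
\|\hat\mu(\rho)\|\leq\big(p^2m^{-1/8}\big)^{30p}\leq m^{-3p}.
$$

Define
$$
\phi(O)=\sum_{\ell(\rho)\leq2d}(\dim\rho)\operatorname{tr}\big(\hat\mu(\rho)^*\rho(O)\big).
$$
By (F1), $\phi$ is the unique element of $\mathcal F_{2d}$ satisfying $\int F\bar\phi=\mathbb E_\mu F$ for all $F\in\mathcal F_{2d}$. This space is closed under conjugation, so $\phi$ is real. By (F2),
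$$
\|\phi-1\|_A\leq\sum_{p\geq1}m^{2p}m^{-3p}=\frac1{m-1}\leq\frac13 .
$$

By (F3), the map $\psi\mapsto1-\mathrm{Pr}_d\big(\psi(\phi-1)\big)$ is a contraction on the real functions in $\mathcal F_d$. Its fixed point satisfies $\|\psi-1\|_A\leq\|\psi\|_A/3$, and hence $\|\psi-1\|_A\leq1/2$. Thus $\psi\geq1/2$ everywhere. The fixed-point equation says that $\mathrm{Pr}_d(\psi\phi)=1$. For $F\in\mathcal F_d$, the product $\psi F$ belongs to $\mathcal F_{2d}$, so
$$
\mathbb E_\mu[\psi F]=\int\psi\phi F=\int\mathrm{Pr}_d(\psi\phi)\,F=\int F .
$$
Taking $F=1$ shows that $\mu^*=\psi\mu$ is a probability law. $\square$

### A.3 Proof of Theorem 2

*Moments.* Gauss–Hermite quadrature with $d$ nodes gives a finitely supported law on $[-2\sqrt d,2\sqrt d]$ whose moments agree with those of a standard Gaussian up to order $2d-1$. Let $W$ be an $m\times m$ matrix with independent entries from this law. Let $\Sigma$ be the diagonal matrix of its singular values, so that $\|\Sigma\|\leq2m\sqrt d$. Draw $U$ and $V$ from $\mu^*$, independently of each other and of $W$, and set
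$$
G=U\Sigma V.
$$

Let $F$ be a polynomial of degree at most $d$. Then $F(U\Sigma V)$ has degree at most $d$ in each of $U$ and $V$. By Lemma 2, its expectation is unchanged if $U$ and then $V$ are replaced by Haar matrices. For Haar matrices, $U\Sigma V$ has the same law as $UWV$. Conditional on $U$ and $V$, we may replace $W$ by a standard Gaussian matrix without changing the expectation. Orthogonal invariance of the Gaussian matrix now proves (a).

*Rank.* Let $T_{xy}=\mathbf 1\{y\subseteq x\}$, and let $\Delta$ be diagonal with $\Delta_{xx}=m^{-1/2}(-2)^{|x|}$. The identity $\sum_{w\subseteq x\cap y}(-2)^{|w|}=(-1)^{|x\cap y|}$ gives the factorization $H=T\Delta T^\top$, as in Alman (2021). Therefore
$$
G=\Delta_0T_1\Delta_1T_2\cdots T_{120}\Delta_{120},
$$
where each $T_i$ is $T$ or $T^\top$. The sixty factors $\Delta_i$ with odd index equal $\Delta$. Those with even index are sign matrices, except for $\Delta_{60}$, which is a sign matrix times $\Sigma$.

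Let $\gamma=10^{-4}$, so that $c=\gamma^2$. Let $E$ be the coordinate projection onto the strings with $\big||x|-t/2\big|\leq\gamma t$. Define $G^\circ$ by replacing every $\Delta_i$ with $E\Delta_i$, and set $L=G-G^\circ$.

Making the replacements one at a time expresses $L$ as a sum of $121$ matrices, each containing a factor $I-E$. By Hoeffding's inequality, for large $t$,
$$
\operatorname{rank}(L)\leq242\,m\,e^{-2\gamma^2t}=242\,m^{1-2c/\log2}\leq m^{1-2c}.
$$

*Support and norm.* The projection $E$ commutes with diagonal matrices, so each $T_i$ in $G^\circ$ may be replaced by $ET_iE$. A nonzero entry of $ET_iE$ joins two nested sets whose sizes differ by at most $2\gamma t$. Hence $G^\circ$ is supported on pairs at Hamming distance at most $240\gamma t<t/4$, which proves (c).

The binary entropy of $2\gamma$ is less than $0.003$. Each row and column of $ET_iE$ therefore contains at most $m^{0.003}$ ones, and $\|ET_iE\|\leq m^{0.003}$. Also $\|E\Delta\|\leq m^\gamma$. It follows that
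$$
\|L\|\leq\|G\|+\|G^\circ\|\leq2m\sqrt d\,\big(1+m^{0.36+60\gamma}\big)\leq m^2
$$
for large $m$. This completes the proof of (b). $\square$

### A.4 Construction of the Prior

Let $m=2^t$ be the smallest power of two that is at least $\min\{k,2r^{1+c}\}$. Then
$$
r\leq m<4r^{1+c}\qquad\text{and}\qquad m<2k.
$$
Divide $\{1,\ldots,k\}$ into consecutive blocks of size $m$, the last of which may be incomplete. Each index $i$ has a block number $\alpha(i)\in\{0,1,\ldots\}$ and a position $x(i)\in\{0,1\}^t$.

For each block $\alpha$, take an independent copy $(G^\alpha,L^\alpha)$ of the pair in Theorem 2. Put $r_1=\lfloor m^{1-2c}\rfloor$. The singular value decomposition gives $L^\alpha=X^\alpha(Y^\alpha)^\top$, where $X^\alpha,Y^\alpha\in\mathbb R^{m\times r_1}$ have rows of norm at most $m$. Stack these factors and keep the first $k$ rows to obtain $X,Y\in\mathbb R^{k\times r_1}$. Every entry of $XY^\top$ is at most $m^2$ in absolute value.

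Let $t'=\lceil3t/4\rceil$. Call two strings *close* if they differ in at most $t/4$ of their first $t'$ coordinates. Define the deterministic matrix
$$
K_{ij}=\#\{\text{binary digits in which }\alpha(i)\text{ and }\alpha(j)\text{ differ}\}+\mathbf 1\{x(i)\text{ and }x(j)\text{ are close}\}.
$$
The light cells are $Z=\{(i,j):K_{ij}=0\}$. They all lie in diagonal blocks, and we write $Z_\alpha$ for those in block $\alpha$. Note that $(1,1)\notin Z$.

Set
$$
\lambda=tm^3,\qquad\nu=tm^6,\qquad\beta=km^{12},
$$
and define $P=\Lambda/n$, where
$$
\Lambda=\nu\mathbf 1\mathbf 1^\top+\lambda XY^\top+\beta K+\omega\,e_1e_1^\top.\tag{4}
$$
The scalar $\omega$ is chosen so that the entries of $\Lambda$ sum to $n$. The prior is the law of $P$, and $\mathcal H$ is its support. Let $P^0$ be the matrix obtained in the same way from $X=Y=0$.

**Lemma 3.** Under Condition 1, the following hold for sufficiently large $r$.

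(a) We have $\omega\geq n/2$, the matrix $P$ belongs to $\mathcal P^+_{k,r}$, and (1) holds.

(b) If $(i,j)\in Z_\alpha$, then $\Lambda_{ij}=\nu+\lambda G^\alpha_{x(i)x(j)}$.

(c) $|Z|\geq(1-o(1))\,k\min\{k,r^{1+c}\}$.

*Proof.* For (a), Condition 1(a) gives $K_{ij}\leq2\sqrt r$. The entries of the first three terms in (4) thus sum to at most $3k^3m^{12}\sqrt r=o(n)$, and so $\omega\geq n/2$.

Outside cell $(1,1)$, we have $|\Lambda_{ij}-nP^0_{ij}|\leq\lambda m^2=\nu/m$ and $nP^0_{ij}\geq\nu$. In cell $(1,1)$, the difference is at most $\lambda m^2k^2\leq n/(2m)$, and $nP^0_{11}\geq n/2$. Since $m\geq r$, this proves (1).

To bound the nonnegative rank, let $u$ and $v$ be corresponding columns of $X$ and $Y$. Then
$$
m^2\mathbf 1\mathbf 1^\top+uv^\top=\tfrac12(m\mathbf 1+u)(m\mathbf 1+v)^\top+\tfrac12(m\mathbf 1-u)(m\mathbf 1-v)^\top,
$$
and all the vectors on the right are nonnegative. Because $\nu\geq\lambda r_1m^2$, the first two terms of (4) together have nonnegative rank at most $2r_1+1$.

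Each binary digit contributes nonnegative rank at most two to $K$. The closeness indicator has at most $2^{t'}\leq2m^{3/4}$ distinct rows. Since $r_1\leq4r^{1-c}$, the nonnegative rank of $\Lambda$ is at most
$$
2r_1+2\lceil\log_2k\rceil+2m^{3/4}+2=o(r).
$$

Part (b) follows from Theorem 2(c), since strings that are not close differ in more than $t/4$ coordinates.

For (c), note that $t/4\leq t'/3$. By Hoeffding's inequality, each string is close to at most $me^{-t'/18}=o(m)$ strings. If $m\geq k$, there is one block, and $|Z|\geq k(k-o(m))=(1-o(1))k^2$. If $m<k$, then $m\geq2r^{1+c}$, and the complete blocks contain at least $k/2$ rows. In that case $|Z|\geq(1-o(1))km/2$. $\square$

### A.5 Proof of Theorem 1

It remains to prove the risk bound. We construct a random variable that is orthogonal to every low-degree polynomial of the counts but correlated with the target. Certificates of this type underlie the bounds of Schramm and Wein (2022) and Sohn and Wein (2025). Ours is the weighted score from the van Trees inequality (Gill and Levit, 1995), multiplied by a likelihood ratio that removes the effect of the heavy cells.

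Fix a block $\alpha$ and a cell $z\in Z_\alpha$. Condition throughout on the prior variables of all other blocks, and write $\theta$ for those of block $\alpha$. Abbreviate $G=G^\alpha$, and identify cells of $Z_\alpha$ with the corresponding entries of $G$. Let $f=n\hat P_z$, a polynomial of degree $D\leq r^{1/100}$. For large $r$ we have $\max\{D+2,4\}\leq d$.

*Removing the heavy cells.* Define reference intensities $\Lambda'$ as follows. On $Z_\alpha$, let $\Lambda'=\Lambda$. On all other cells, use the intensities given by (4) when $X^\alpha$ and $Y^\alpha$ are replaced by zero and $\omega$ is adjusted accordingly. Thus $\Lambda'$ depends on $\theta$ only through the entries of $G$ in $Z_\alpha$.

Given $\theta$, let $R$ be the likelihood ratio of the Poisson law with intensities $\Lambda'$ to the one with intensities $\Lambda$. It involves only counts outside $Z_\alpha$, and
$$
\mathbb E[R^2\mid\theta]=\exp\Big(\sum_{i,j}\frac{(\Lambda'_{ij}-\Lambda_{ij})^2}{\Lambda_{ij}}\Big).
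$$
Apart from cell $(1,1)$, the two intensities differ in at most $2mk$ cells. These cells lie in the rows or columns of block $\alpha$ and outside $Z_\alpha$, so $K_{ij}\geq1$ and $\Lambda_{ij}\geq\beta$ there. The difference in each is at most $\lambda m^2$. In cell $(1,1)$, the difference is at most $2mk\cdot\lambda m^2$, and $\Lambda_{11}\geq n/2$. Hence
$$
\log\mathbb E[R^2\mid\theta]\leq\frac{2t^2}{m}+\frac{8t^2k^2m^{12}}{n}=o(1),\tag{5}
$$
uniformly in $\theta$.

*Orthogonality.* Define
$$
\Psi=\lambda(N_z-\Lambda_z)+\lambda-\Lambda_zG_z .
$$
The $j$th moment of a Poisson variable is a polynomial of degree $j$ in its intensity. The mean of $f$ under the reference law is therefore a polynomial $F(G)$ of degree at most $D$. That is, $\mathbb E[fR\mid\theta]=F(G)$.

Differentiating the Poisson mass function with respect to $\Lambda_z=\nu+\lambda G_z$ gives
$$
\mathbb E[\lambda(N_z-\Lambda_z)fR\mid\theta]=\Lambda_z\,\partial_zF(G),
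$$
where $\partial_z$ is the derivative in $G_z$. Consequently,
$$
\mathbb E[f\Psi R\mid\theta]=\partial_z(\Lambda_zF)-G_z\Lambda_zF .
$$
The right-hand side is a polynomial in $G$ of degree at most $D+2$. Its mean under a standard Gaussian matrix is zero, by integration by parts. Theorem 2(a) thus gives
$$
\mathbb E[f\Psi R]=0.\tag{6}
$$

*Correlation with the target.* Given $\theta$, the variables $\Psi$ and $R$ are independent, and $R$ has mean one. The first four moments of $G_z$ are Gaussian, so
$$
\mathbb E[\Lambda_z\Psi R]=\mathbb E[\lambda\Lambda_z-\Lambda_z^2G_z]=-\lambda\nu
$$
and
$$
\mathbb E\,\Psi^2=\lambda^2\nu+\mathbb E(\lambda-\nu G_z-\lambda G_z^2)^2=\lambda^2\nu+\nu^2+2\lambda^2 .
$$
Together with (6), the first identity gives $\mathbb E[(f-\Lambda_z)\Psi R]=\lambda\nu$. By (5) and the Cauchy–Schwarz inequality,
$$
\mathbb E(f-\Lambda_z)^2\geq\frac{(1-o(1))\lambda^2\nu^2}{\lambda^2\nu+\nu^2+2\lambda^2}=\frac{(1-o(1))\,\nu}{1+1/t+2/\nu}=(1-o(1))\nu .
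$$

This bound is uniform in $z$ and in the other blocks, so it also holds without the conditioning. Since $\Lambda_z\leq(1+1/m)\nu$ on $Z$,
$$
\mathbb E\,\chi^2(\hat P\|P)\geq\sum_{z\in Z}\mathbb E\,\frac{(n\hat P_z-\Lambda_z)^2}{n\Lambda_z}\geq(1-o(1))\frac{|Z|}{n}.
$$
The theorem follows from Lemma 3. $\square$

## Appendix B Proofs of the Upper Bounds

### B.1 Proof of Proposition 1

Each $P\in\mathcal P_{k,r}$ has spectral norm at most one. It can therefore be written as $UV^\top$ with $U,V\in[-1,1]^{k\times r}$. Put $\eta=1/(nk^2)$. Partitioning the possible factors into cubes of side $\eta/(2r)$ gives a set $\mathcal N\subset\mathcal P_{k,r}$ that approximates every member entrywise to within $\eta$ and satisfies $\log|\mathcal N|\leq Ckr\log n$.

Replace each $P'\in\mathcal N$ by the probability matrix $(P'+\eta\mathbf 1\mathbf 1^\top)/(1+1/n)$. For every $P\in\mathcal P_{k,r}$, one of these candidates dominates $P/(1+1/n)$ entrywise, and so lies within KL divergence $1/n$ of $P$.

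Given $J$ observations in random order, put the uniform prior on the candidates and average the Bayesian predictive distributions after $0,1,\ldots,J$ observations. The chain rule and convexity of KL bound the risk by $1/n+\log|\mathcal N|/(J+1)$ (Yang and Barron, 1999). Finally, $\mathbb E[1/(J+1)]\leq1/n$ when $J\sim\operatorname{Poisson}(n)$. $\square$

### B.2 Proof of Theorem 3

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). Let $B_s$ be independent centered $k\times k$ matrices with $\|B_s\|\leq\xi$. Suppose that $\sum_s\mathbb EB_sB_s^\top$ and $\sum_s\mathbb EB_s^\top B_s$ have norm at most $v$. Then
$$
\mathbb P\Big(\Big\|\sum_sB_s\Big\|\geq u\Big)\leq2k\exp\Big(\frac{-u^2}{2v+2\xi u/3}\Big),\qquad
\mathbb E\Big\|\sum_sB_s\Big\|\leq\sqrt{2v\log(2k)}+\frac\xi3\log(2k).
$$

The output always has entries at least $1/(4nk^2)$. The inequality
$$
\mathrm{KL}(P\|Q)\leq\Big(2+\log\max_{i,j}\frac{P_{ij}}{Q_{ij}}\Big)h^2(P,Q)
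$$
of Birgé and Massart (1998, Lemma 5) therefore reduces the KL bound to the Hellinger bound. Since $h^2\leq2$, we may assume that $\varepsilon\leq\varepsilon_0$, and we may discard events of probability $C/n$. In particular, $1/n\leq\varepsilon\leq\tau\leq1/2$. The sample contains at least $3n_1$ observations except with probability $e^{-n/8}$. We condition on this event, under which the three groups are independent samples from $P$.

*Localization.* Let $p$ and $q$ be the row and column marginals of $P$. The weights satisfy $a_i,b_j\geq1/(2k)$. If $p_i\leq1/k$, then $p_i\leq2a_i$. If $p_i>1/k$, a Chernoff bound gives $p_i\leq4a_i$ except with probability $e^{-n_1/(8k)}$. The same holds for the columns. For small $\varepsilon_0$, we thus have $p_i\leq4a_i$ and $q_j\leq4b_j$ for all $i,j$, with probability at least $1-1/n$.

On this event, $\mathcal L(P^{(2)})$ is an average of $n_1$ independent matrices of the form $e_ie_j^\top/\sqrt{a_ib_j}$. Each has norm at most $2k$. Its two second-moment matrices are diagonal with entries at most $8k$, because
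$$
\sum_j\frac{P_{ij}}{a_ib_j}\leq\frac{2kp_i}{a_i}\leq8k,
$$
and likewise for the columns. Choose $C_0$ large and then $\varepsilon_0$ small. Matrix Bernstein gives $\|\mathcal L(P^{(2)}-P)\|\leq\sigma$ with probability at least $1-1/n$.

Since $\mathcal L(P)$ has rank at most $r$, it follows that $\|M-\mathcal L(P)\|\leq2\sigma$. This difference has rank at most $2r$, so its nuclear norm is at most $4r\sigma$. Therefore
$$
P\in\mathcal K\qquad\text{and}\qquad\sup_{Q\in\mathcal K}\|\mathcal L(Q-P)\|_*\leq9r\sigma.\tag{7}
$$
We condition on the first two groups for the rest of the proof and assume that these events hold.

*Fluctuation of the likelihood.* We use the midpoint argument for maximum likelihood over convex classes (van de Geer, 2000). For $Q\in\mathcal K$, define entrywise
$$
g_Q=\log\frac{Q^\tau+P^\tau}{2P^\tau},
$$
and let $\Gamma=\sup_{Q\in\mathcal K}\langle P^{(3)}-P,g_Q\rangle$.

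The function $u\mapsto\log(1+u/2)$ is $1$-Lipschitz on $[-1,\infty)$, and $g_Q$ is its value at $(Q^\tau-P^\tau)/P^\tau$. Let $(i_s,j_s)$ be the observations in the third group, and let $\zeta_s$ be independent random signs. Symmetrization, the contraction principle (Ledoux and Talagrand, 1991), and (7) give
$$
\mathbb E\,\Gamma\leq Cr\sigma\,\mathbb E\Big\|\frac1{n_1}\sum_{s=1}^{n_1}\zeta_s\frac{\sqrt{a_{i_s}b_{j_s}}}{P^\tau_{i_sj_s}}\,e_{i_s}e_{j_s}^\top\Big\|.
$$

We have $P^\tau_{ij}\geq\tau a_ib_j$ and $P^\tau_{ij}\geq P_{ij}/2$. Each summand therefore has norm at most $2k/\tau$. Its second-moment matrices are bounded in norm by the same quantity, since
$$
\sum_j\frac{P_{ij}a_ib_j}{(P^\tau_{ij})^2}\leq\frac{2k}\tau,
$$
and likewise for the columns. Using matrix Bernstein and $\tau\geq k\log(n)/n$, we obtain
$$
\mathbb E\,\Gamma\leq Cr\sigma\sqrt{\frac{k\log n}{n\tau}}\leq\frac{C\varepsilon}{\sqrt\tau}=C\tau.\tag{8}
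$$

*The Hellinger bound.* Concavity of the logarithm gives $g_{\hat Q}\geq\frac12\log(\hat P/P^\tau)$. Because $P\in\mathcal K$, Step 5 ensures that $\langle P^{(3)},g_{\hat Q}\rangle\geq-1/(2n)$. Write $\bar P=(\hat P+P^\tau)/2$. Since $\mathrm{KL}(P\|P^\tau)\leq-\log(1-\tau)\leq2\tau$,
$$
h^2(P,\bar P)\leq\mathrm{KL}(P\|\bar P)=\mathrm{KL}(P\|P^\tau)-\langle P,g_{\hat Q}\rangle\leq2\tau+\frac1{2n}+\Gamma .
$$
For $u,v\geq0$, we have $|\sqrt u-\sqrt v|\leq4\big|\sqrt{(u+v)/2}-\sqrt v\big|$. Hence $h(\hat P,P^\tau)\leq4h(\bar P,P^\tau)$, and the triangle inequality gives
$$
h(P,\hat P)\leq5h(P,P^\tau)+4h(P,\bar P).
$$
Together with $h^2(P,P^\tau)\leq2\tau$ and (8), this yields $\mathbb E\,h^2(P,\hat P)\leq C\tau$.

*Running time.* Step 5 maximizes a concave function with polynomially bounded gradient over the intersection of a simplex and a nuclear-norm ball. On the events above, $P$ satisfies the nuclear-norm constraint with slack $r\sigma$. Mixing $P$ with a small amount of the uniform distribution shows that $\mathcal K$ contains a ball of inverse-polynomial radius within the affine hull of the simplex. The ellipsoid method therefore finds the required point in polynomially many steps. If it has found no feasible point within that number of steps, the algorithm returns the uniform distribution. $\square$
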